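# Sharp bounds on the acceleration of prescribed gradient steps under a modified nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the nonmonotone Armijo rule of Amini, Ahookhosh and Nosratipour, whose reference value gives weight $\eta$ to the largest of the last $N+1$ function values and weight $1-\eta$ to the current one. We ask how fast a gradient method with steplengths prescribed in advance can be if the rule must accept all of them on every convex quadratic with given spectral bounds. For condition number $\kappa\ge2$, the best exponent of linear convergence is, up to absolute constants,
$$\min\{\kappa^{-1/2},\ \nu\log\nu/\kappa\},\qquad \nu=2+N/\log(e/\eta).$$
In particular, the classical max rule ($\eta=1$) admits Chebyshev-order acceleration exactly when its memory is at least of order $\sqrt\kappa/\log\kappa$. The weight enters the rate only through its logarithm, whereas it multiplies the usual iteration bound for smooth nonconvex functions by $1+\eta N$. Taking $N\approx\sqrt\kappa$ and $\eta=1/(N+1)$ therefore keeps the bound of the monotone rule within a factor of two. It also gives the accelerated local rate whenever the iterates converge to a minimizer whose Hessian satisfies the assumed spectral bounds.

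**Keywords** Unconstrained optimization · Armijo-type line search · Nonmonotone technique · Chebyshev steplengths · Worst-case complexity

## 1 Introduction

Consider the problem
$$\text{Minimize } f(x),\quad x\in\mathbf R^n, \tag{1}$$
with a smooth objective $f$. Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. An Armijo-type line search accepts the point $x_{k+1}=x_k+\alpha_kd_k$ along a descent direction $d_k$ if
$$f_{k+1}\le R_k+\delta\alpha_kg_k^Td_k, \tag{2}$$
where $0<\delta<\frac12$ and $R_k$ is a reference value. The monotone rule takes $R_k=f_k$. Grippo, Lampariello and Lucidi [8] replaced $f_k$ by a maximum of recent values, and Zhang and Hager [14] replaced it by an average. Amini, Ahookhosh and Nosratipour [3] proposed
$$R_k=\eta f_{l(k)}+(1-\eta)f_k,\qquad f_{l(k)}=\max_{0\le j\le\min\{k,N\}}f_{k-j}. \tag{3}$$
They allow the weight to vary with $k$. Here $\eta\in(0,1]$ and the memory $N\ge0$ are fixed.

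The convergence proofs in [3] use only $f_k\le R_k\le f_{l(k)}$. The same is true of the treatment of (3) by Grapiglia and Sachs [7], who also discuss the $O(\epsilon^{-2})$ complexity bound of Cartis, Sampaio and Toint [4] for the max rule. These results do not distinguish one value of $\eta$ from another, so they do not explain what the convex combination achieves.

A main purpose of a nonmonotone rule is to safeguard a fast method without interrupting it, as in Raydan's globalization of the Barzilai–Borwein method [10]. It may fail to do so: Dai [5] showed that R-linearly convergent iterates can violate the max rule for every fixed memory. This suggests the following question. *How fast can a gradient method with prescribed steplengths be, if (2)–(3) is never to interrupt it on a convex quadratic?*

Without the line search the answer is classical. Young's Chebyshev steplengths [13] give an exponent of order $\kappa^{-1/2}$, against $\kappa^{-1}$ for a constant step. Lebedev and Finogenov [9] and Agarwal, Goel and Zhang [1] found stable orderings of these steps, including one that contracts relative to the starting point. Altschuler and Parrilo [2] obtained acceleration by long steps beyond quadratics. Closest to our upper bound is the work of Tsai, Fatkhullin, Zhang and He [12], who bound the number of long steps in any schedule that converges on convex quadratics. None of these works imposes a test over a sliding window.

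We answer the question for all $N$, $\eta$ and $\kappa\ge2$, up to absolute constants. Put
$$B=\log(e/\eta),\qquad \nu=2+N/B,\qquad S=\nu\log\nu. \tag{4}$$
The results are as follows.

- A schedule accepted on all convex quadratics with $L$-Lipschitz gradient has steplengths $O(S^2/L)$ and mean steplength $O(S/L)$. The best rate exponent has order $\min\{\kappa^{-1/2},S/\kappa\}$ (Theorems 1 and 2).
- The optimal schedule has a period longer than the memory by a factor of order $\log\nu$. It builds up slack over many windows and spends it in one. This gains a factor $\log\nu$ over a Chebyshev cycle that fits into one window.
- For $\eta=1/(N+1)$ we have $S\asymp N+1$, while the basic descent estimates of the monotone rule lose only factors $2$ and $e$. For $\eta=1$ the first of these factors is $N+1$ (Lemma 8 and Theorem 3).

Section 2 proves the upper bounds. Section 3 constructs matching schedules and applies them to general objective functions. Section 4 contains some conclusions.

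## 2 Admissible schedules: motivation and theory

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants. We scale the Lipschitz constant of the gradient to $L=1$.

Let $\mathcal Q(\mu,1)$ be the class of quadratics $f(x)=f_*+\frac12(x-x_*)^TA(x-x_*)$, in any dimension, with the spectrum of $A$ in $[\mu,1]$. A *schedule* is a sequence of numbers $\alpha_k\ge0$. It is *admissible on* $\mathcal Q(\mu,1)$ if, for every $f$ in this class and every $x_0$, the iterates $x_{k+1}=x_k-\alpha_kg_k$ satisfy (2)–(3) with $d_k=-g_k$ for all $k$.

Put $p_k(\lambda)=\prod_{i<k}(1-\alpha_i\lambda)$. If $\lambda_i$ are the eigenvalues of $A$, there are numbers $v_i\ge0$, independent of $k$, such that
$$f_k-f_*=\sum_iv_ip_k(\lambda_i)^2,\qquad \|g_k\|^2=\sum_i2\lambda_iv_ip_k(\lambda_i)^2. \tag{5}$$
For $\mu=1/\kappa$, the worst value of $(f_K-f_*)/(f_0-f_*)$ is therefore $\varepsilon_K=\max_{[\mu,1]}p_K^2$. The quantity to be determined is
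$$\Lambda(\kappa,N,\eta)=\sup\ \liminf_{K\to\infty}\Big(-\frac1K\log\varepsilon_K\Big),$$
where the supremum is over the schedules admissible on $\mathcal Q(1/\kappa,1)$.

Applying the rule to $f(x)=\lambda x^2/2$ and dropping the Armijo term gives the necessary condition
$$p_{k+1}(\lambda)^2\le\eta\max_{0\le j\le N}p_{k-j}(\lambda)^2+(1-\eta)p_k(\lambda)^2. \tag{6}$$
We set $\alpha_k=0$ and $p_k=1$ for $k<0$, so that (6) holds for all integers $k$.

The idea is to measure the slack between the window maximum and the current value, integrated over all curvatures. A step of length $\alpha$ needs slack of order $B\sqrt\alpha$, but the slack grows by at most one unit per iteration and expires after $N$ iterations.

To make this precise, write
$$\lambda=\frac{z^2}{1+z^2}\quad(z>0),\qquad d\omega=\frac{dz}{\pi z^2},\qquad \ell_\alpha(z)=\log|1-\alpha\lambda|.$$
We use the notation $t_+=\max\{t,0\}$ and $t_-=\max\{-t,0\}$.

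**Lemma 1** *Suppose that $\alpha\ge0$, $y>0$ and $\gamma=\sqrt{(\alpha-1)_+}$. Then*
$$\int\ell_\alpha\,d\omega\ge-1,\qquad \int(\ell_\alpha)_-\,d\omega\le1+\gamma,\qquad -\int\frac{y^2\ell_\alpha}{y^2+z^2}\,d\omega\ge\frac{\log(1+\gamma^2y^2)}{2y}.$$

*Proof* We have $\ell_\alpha=\log|1+(1-\alpha)z^2|-\log(1+z^2)$. For real $\beta$, Poisson's formula for the half-plane gives
$$\frac1\pi\int_0^\infty\frac{\log|1+\beta z^2|}{y^2+z^2}\,dz=\frac1y\log|1+y\sqrt\beta|, \tag{7}$$
where $\sqrt\beta$ is imaginary if $\beta<0$. Letting $y\to0$ yields $\int\log|1+\beta z^2|\,d\omega=\sqrt{\beta_+}$. Hence $\int\ell_\alpha\,d\omega=\sqrt{(1-\alpha)_+}-1$. This proves the first inequality, and also the second when $\alpha\le1$.

For $\alpha>1$, the second inequality follows from $\int\log(1+z^2)\,d\omega=1$ and
$$\int(\log|1-\gamma^2z^2|)_-\,d\omega=\frac\gamma\pi\int_{\sqrt2}^\infty\frac{\log(t^2-1)}{t^2}\,dt=\frac{2\gamma}\pi\log(1+\sqrt2)\le\gamma.$$

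Finally, partial fractions and (7) show that the left side of the third inequality equals $\Phi(1)-\Phi(1-\alpha)$, where
$$\Phi(\beta)=\sqrt{\beta_+}-y^{-1}\log|1+y\sqrt\beta|.$$
The function $\Phi$ is nonnegative and increasing on $[0,\infty)$, and $\Phi(-\gamma^2)=-\log(1+\gamma^2y^2)/(2y)$. This completes the proof. □

Outside the countable set of zeros of the polynomials $p_k$, define
$$\xi_k=\max_{0\le j\le N}\log|p_{k-j}/p_k|\ \ge0,\qquad E_k=\int\xi_k\,d\omega,\qquad \gamma_k=\sqrt{(\alpha_k-1)_+}.$$

**Lemma 2** *Suppose that (6) holds for all $k$ and all $\lambda\in(0,1)$. Then*

(a) $E_k\le N+\sum_{i=k-N}^{k-1}\gamma_i$;

(b) $E_{k+1}\le E_k+1$;

(c) $\gamma_k\le2+11E_k/B$;

(d) *for integers $a\le a'$ and $t>0$, at most $3(E_a+a'-a)/t$ indices $i\in[a,a')$ satisfy $\gamma_i\ge t$.*

*Proof* We have $\xi_k\le\sum_{i=k-N}^{k-1}(\ell_{\alpha_i})_-$, so (a) follows from Lemma 1. By (6), the window maximum $\max_{0\le j\le N}|p_{k-j}|$ is non-increasing in $k$. Therefore
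$$\xi_{k+1}\le\xi_k-\ell_{\alpha_k}, \tag{8}$$
and integration gives (b).

For (c) we may assume $\alpha_k>3$. Where $\alpha_k\lambda\ge3$, dividing (6) by $p_k^2$ gives $4\le\eta e^{2\xi_k}+1$, and hence $\xi_k\ge B/2$. This region is $z^2\ge3/(\alpha_k-3)$, and its $\omega$-measure is $\pi^{-1}\sqrt{(\alpha_k-3)/3}$. Thus $\sqrt{\alpha_k-3}\le2\pi\sqrt3\,E_k/B$, which implies (c).

For (d), put $v=\xi_a-\sum_{a\le i<a'}\ell_{\alpha_i}$. By (8), $v\ge\xi_{a'}\ge0$. Using Lemma 1 and $\xi_a\ge0$, we obtain
$$\sum_{a\le i<a'}\frac{\log(1+\gamma_i^2y^2)}{2y}\le\int\frac{y^2v}{y^2+z^2}\,d\omega\le\int v\,d\omega\le E_a+a'-a.$$
Now take $y=1/t$ and use $2/\log2<3$. □

Part (d) is a version, for arbitrary time intervals, of the counting estimate in [12, Lemma 2.2]. Combining it with (a) and (b) bounds the steplengths themselves.

**Theorem 1** *Suppose that (6) holds for all $k$ and all $\lambda\in(0,1)$, as it does for every schedule admissible on $\mathcal Q(0,1)$. Then, for all $k\ge0$ and $K\ge1$,*
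$$\alpha_k\le CS^2,\qquad \frac1K\sum_{i<K}\alpha_i\le CS.$$

*Proof* Fix $K$. Let $H=\max_{k\le K}E_k$ be attained at $k_*$, and put $\Gamma=2+11H/B$. By Lemma 2(c), $\gamma_i\le\Gamma$ for $i\le K$. Integrating the bound in Lemma 2(d) over $1\le t\le\Gamma$ gives
$$\sum_{a\le i<a'}\gamma_i\le(a'-a)+3(H+a'-a)\log\Gamma\qquad(a\le a'\le K). \tag{9}$$

We first show that
$$H\le N(6+24\log\Gamma). \tag{10}$$
We may assume $H>2N$. Let $h=\lfloor H/2\rfloor$. By Lemma 2(b), $E_k\ge H/2$ for $k_*-h\le k\le k_*$. Summing Lemma 2(a) over these indices, we get
$$(h+1)\frac H2\le(h+1)N+N\sum_{i=k_*-h-N}^{k_*-1}\gamma_i.$$
The last sum has $h+N\le H$ terms, so by (9) it is at most $H+6H\log\Gamma$. Division by $h+1\ge H/2$ proves (10).

Since $\Gamma\ge2$, (10) yields
$$\Gamma\le2+(N/B)(66+264\log\Gamma)\le360\,\nu\log\Gamma.$$
It follows that $\Gamma\le720\,\nu\log(360\nu)\le CS$. As $K$ is arbitrary and $\alpha_k\le1+\gamma_k^2$, the first assertion holds.

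For the second, apply Lemma 2(d) with $a=0$, $a'=K$ and $E_0=0$:
$$\sum_{i<K}\gamma_i^2\le\int_0^\Gamma2t\,\frac{3K}t\,dt=6\Gamma K.$$
This completes the proof. □

The next result assumes admissibility only on the smaller class $\mathcal Q(1/\kappa,1)$.

**Corollary 1** *Suppose that $\kappa\ge2$ and the schedule is admissible on $\mathcal Q(1/\kappa,1)$. Then, for all $K$,*
$$\varepsilon_K\ge\exp\big(-CK\min\{\kappa^{-1/2},S/\kappa\}\big).$$

*Proof* Let $\mu=1/\kappa$. Replace every step larger than $2/\mu$ by zero, and denote the new steps and polynomials by $\tilde\alpha_k$ and $\tilde p_k$. Then $p_k=\chi_k\tilde p_k$, where on $[\mu,1]$ the modulus $|\chi_k|$ is at least one and is non-decreasing in $k$.

The new schedule satisfies (6) on $[\mu,1]$. This is trivial at a replaced step, and at any other step it follows on dividing (6) by $\chi_k^2=\chi_{k+1}^2$. It also satisfies (6) on $(0,\mu)$, where $|1-\tilde\alpha_k\lambda|\le1$. Thus Theorem 1 applies to it. Let $C_1$ be the constant in that theorem.

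If $\kappa\ge2C_1S^2$, then $\tilde\alpha_k\mu\le\frac12$ for all $k$, and so
$$\varepsilon_K\ge\tilde p_K(\mu)^2\ge\exp\Big(-4\mu\sum_{i<K}\tilde\alpha_i\Big)\ge\exp(-4C_1KS/\kappa).$$
For every $\kappa\ge2$, the extremal property of the Chebyshev polynomials [13] gives
$$\varepsilon_K\ge\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{2K}\ge\exp(-CK\kappa^{-1/2}).$$
If $\kappa<2C_1S^2$, then $\kappa^{-1/2}\le CS/\kappa$, and the second bound alone suffices. □

## 3 Optimal schedules and their implementation

We construct a cycle in two parts. The first accumulates slack on about $\log\nu$ scales of curvature, and the second converts it into very long steps. Acceptance will be checked with the following test.

**Lemma 3** *Suppose that a convex combination $F=\sum_{j=0}^{\min\{k,N\}}w_jp_{k-j}^2$, with constant weights, satisfies*
$$p_k^2\le F\ \text{ on }[0,1],\qquad 4\max\{p_k^2,p_{k+1}^2\}\le\eta F\ \text{ for }1/\alpha_k<\lambda\le1. \tag{11}$$
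*Then*
$$p_{k+1}^2+\alpha_k\lambda p_k^2\le\eta F+(1-\eta)p_k^2\quad\text{on }[0,1], \tag{12}$$
*and step $k$ is accepted for every $f\in\mathcal Q(0,1)$ and every $x_0$.*

*Proof* With $t=\alpha_k\lambda$, the left side of (12) is $(1-t+t^2)p_k^2$. For $t\le1$ it is at most $p_k^2$. For $t>1$ it is at most $t^2p_k^2\le4\max\{1,(1-t)^2\}p_k^2$. Thus (11) implies (12). Acceptance follows from (5), $2\delta<1$ and $\sum_jw_jf_{k-j}\le f_{l(k)}$. □

A step of length one satisfies (11) with $F=p_k^2$. Every step in our construction will be repeated $b=\lceil5B\rceil$ times. Since $b-2\ge3B$ and $B\ge1$, we have
$$4(3/4)^{2(b-2)}\le\eta. \tag{13}$$

We also use one elementary observation repeatedly. Let $0<t_1<t_2<\cdots$, and omit from a finite product $\prod_j(1-\lambda/t_j)$ the factors with $j<s$.

**(D)** If $0\le\lambda\le2t_s$, every retained factor has modulus at most one. If $\lambda>2t_s$, every omitted factor has modulus greater than one.

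### 3.1 Accumulating slack with Chebyshev steps

Let $q=2^m$ with $m\ge1$, and put
$$r_l=\sin^2\frac{l\pi}{2q}\quad(1\le l\le q),\qquad P_s(\lambda)=\prod_{l=s}^q\Big(1-\frac\lambda{r_l}\Big),\qquad u=q\sqrt\lambda.$$

**Lemma 4** *Suppose that $1\le s\le q$ and $\lambda\in[0,1]$. Then*

(a) *$|P_s|\le1$, and $|P_s|\le\frac34$ if $\lambda\ge r_{\max\{s-1,1\}}$;*

(b) *$|1-\lambda/r_l|\,P_s^2\le1$ for $l\ge s$;*

(c) *$|P_s|\le2^{-s}$ if $u\ge3s$.*

*Proof* Comparing zeros, degrees and values at the origin gives
$$P_1(\sin^2\theta)=\frac{\sin2q\theta}{2q\tan\theta}.$$
Hence $|P_1|\le1$ on $[0,1]$ and $|P_1|\le1/\pi$ on $[r_1,1]$. Since $r_1\ge q^{-2}$, we also have $P_1^2\le1/(4q^2\lambda)\le r_1/\lambda$.

If $\lambda>2r_s$, then $|P_s|\le|P_1|$ by (D), and $|1-\lambda/r_l|\le\lambda/r_1$. This proves (a) and (b) in that case.

If $\lambda\le2r_s$, then (D) gives $|P_s|\le1$ and (b). It remains to prove the bound $\frac34$ for $s\ge2$ and $\lambda\ge r_{s-1}$. Let $l\ge s$ be the least index with $r_l\ge\lambda$, which exists because $r_q=1$. Then $r_l\le4r_{l-1}\le4\lambda$, so the factor $1-\lambda/r_l$ lies in $[0,\frac34]$.

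Finally, $u\ge3s$ implies $r_s\le(\pi s/(2q))^2\le\lambda/3$. Each of the $s-1$ omitted factors then has modulus at least $2$, and $|P_1|\le\frac12$. This proves (c). □

Put $s_j=2^{m-j}$ for $0\le j\le m$. Let $\mathcal V_0$ be the list of $b$ steps of length $1/r_q=1$. For $j\ge1$, let $\mathcal V_j$ list the steps $1/r_l$ in the order $l=s_{j-1}-1,\dots,s_j$, each repeated $b$ times in succession. Define the concatenations
$$\mathcal W_j=\mathcal V_j\mathcal V_{j-1}\cdots\mathcal V_0.$$
The list $\mathcal W_j$ has length $|\mathcal W_j|\le bq$, and the product of its factors is $P_{s_j}^b$.

**Lemma 5** *Suppose that $N\ge bq$. Then every step of $\mathcal W_0\mathcal W_1\cdots\mathcal W_m$ satisfies (11) for a suitable $F$.*

*Proof* The steps of $\mathcal W_0$ have length one. Let $j\ge1$, and let step $k$, of length $1/r_l$, belong to $\mathcal W_j=\mathcal V_j\mathcal W_{j-1}$. We take $F=p_{k_0}^2$ for an index $k_0\ge k-bq$.

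Suppose first that the step lies in the part $\mathcal V_j$. Let $k_0$ be the index at which the preceding list $\mathcal W_{j-1}$ starts. Both $p_k$ and $p_{k+1}$ have the form $p_{k_0}P_{l+1}^{b-i}P_l^i$ with $0\le i\le b$. By Lemma 4(a), their moduli are at most $|p_{k_0}|$ on $[0,1]$ and at most $(3/4)^b|p_{k_0}|$ on $[r_l,1]$.

Otherwise, let $k_0=k-|\mathcal W_j|$. This is the position of the same step in the preceding list. The steps $k_0,\dots,k-1$ form a rearrangement of $\mathcal W_j$, so
$$p_k=p_{k_0}P_{s_j}^b,\qquad p_{k+1}=p_{k_0}P_{s_j}^b(1-\lambda/r_l).$$
By Lemma 4(a) and (b), $|p_k|\le|p_{k_0}|$ on $[0,1]$, and both moduli are at most $(3/4)^{b-2}|p_{k_0}|$ on $[r_l,1]$.

In each case (13) gives (11). □

The first case of this proof, with $k_0=0$, also shows that the plain Chebyshev cycle $\mathcal V_0\mathcal V_1\cdots\mathcal V_m$ is admissible when $N\ge bq$. Its mean step is $(2q^2+1)/(3q)$, so it already reaches the order $\nu$.

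The reversed order in $\mathcal W_m$ has an additional property. All the lists $\mathcal W_j$ are final segments of it, so the large reductions in Lemma 4(c) are available on all scales at once.

### 3.2 Spending slack on long steps

From now on let $m\ge21$. We use the classical device behind the Bernstein–Szegő polynomials [11], which is to take the real part of a polynomial whose zeros lie in a half-plane. Put
$$G(u)=\prod_{l=1}^q\Big(1+\frac{\mathrm iu}{60\,l}\Big),\qquad \phi(u)=\sum_{l=1}^q\arctan\frac u{60\,l}.$$
For $u\ge0$, the function $\phi$ is concave and increases from $0$ to $q\pi/2$.

The real part $\operatorname{Re}G(u)=|G(u)|\cos\phi(u)$ is a polynomial of degree $q/2$ in $\lambda=(u/q)^2$. Its zeros are $\tau_j=(u_j/q)^2$, where $\phi(u_j)=(j-\frac12)\pi$ and $1\le j\le q/2$. Define
$$Q_s(\lambda)=\prod_{j=s}^{q/2}\Big(1-\frac\lambda{\tau_j}\Big),\qquad \Omega(\lambda)=\begin{cases}1,&u<3,\\2^{u/12},&u\ge3,\end{cases}$$
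with $Q_{q/2+1}=1$ and $\tau_{q/2+1}=\infty$. Thus $Q_1=\operatorname{Re}G$.

**Lemma 6** *We have*
$$\tau_2\le\Big(\frac{340}{q\log q}\Big)^2. \tag{14}$$
*Moreover, suppose that $2\le s\le q/2+1$ and $\lambda\in[0,1]$. Then $|Q_s|\le\Omega$, and $|Q_s|\le\frac34\Omega$ if $\lambda\ge\tau_{\max\{s-1,2\}}$.*

*Proof* On $[0,24]$, termwise comparison gives
$$\tfrac56\phi'(0)\le\phi'\le\phi'(0),\qquad \phi'(0)\ge\tfrac1{60}\log q. \tag{15}$$
Since $340/\log q\le24$, we obtain $\phi(340/\log q)\ge340/72>3\pi/2$. This proves (14).

Concavity gives $u_2\ge3u_1$, that is, $\tau_2\ge9\tau_1$. Also
$$\log|G(u)|\le\frac12\int_0^\infty\log\Big(1+\frac{u^2}{(60t)^2}\Big)dt=\frac{\pi u}{120},$$
so that $|Q_1|\le2^{u/24}$.

If $u\ge12$, then (D) gives $|Q_s|\le\max\{1,|Q_1|\}\le2^{u/24}\le\frac34\Omega$.

Let $u<12$. If $\lambda>2\tau_s$, then all omitted factors have modulus greater than one, and the first has modulus at least $17$. Hence $|Q_s|\le\sqrt2/17<\frac34$.

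If $\lambda\le2\tau_s$, then all retained factors have modulus at most one. Suppose in addition that $\lambda\ge\tau_{\max\{s-1,2\}}$. Then $\phi(u)\ge3\pi/2$, and (15) implies
$$\phi(2u)-\phi(u)\ge\tfrac56u\phi'(0)\ge\tfrac56\phi(u)>\pi.$$
There is therefore a zero $\tau_j\in(\lambda,4\lambda]$, and $j\ge s$ because $\lambda\ge\tau_{s-1}$. Its factor lies in $[0,\frac34]$, which completes the proof. □

Let $\mathcal D$ list the steps $\max\{1,1/\tau_j\}$ in the order $j=q/2,\dots,2$, each repeated $b$ times in succession. The full cycle is
$$\mathcal C=\mathcal W_0\mathcal W_1\cdots\mathcal W_m\,\mathcal D.$$
All its steps are at least one, and its length satisfies
$$T\le(m+2)bq\le Cbq\log q. \tag{16}$$

**Lemma 7** *Suppose that $N\ge2bq$. Then every step of $\mathcal C$ satisfies (11) for a suitable $F$, and*
$$p_T(\lambda)^2\le\exp\big(-\tfrac b2\min\{1,\lambda/\tau_2\}\big)\quad\text{on }[0,1]. \tag{17}$$

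*Proof* By Lemma 5, only the steps of $\mathcal D$ remain to be checked. Let $\mathcal D$ start at index $k_1$. Since $\mathcal W_j$ is a final segment of $\mathcal W_m$, we have $p_{k_1}=p_{k_1-|\mathcal W_j|}P_{s_j}^b$. For all steps of $\mathcal D$ we use the convex combination
$$F=\frac1{2q}\,p_{k_1}^2+\sum_{j=0}^m\frac1{2s_j}\,p_{k_1-|\mathcal W_j|}^2.$$
Its indices lie at most $bq+bq/2\le N$ iterations in the past. By Lemma 4(a), $F\ge p_{k_1}^2$.

If $u\ge3$, choose $s\in\{s_0,\dots,s_m\}$ with $u/6<s\le u/3$. Lemma 4(c) gives $|P_s|\le2^{-s}$, and hence
$$F\ge\frac{2^{2bs}}{2s}\,p_{k_1}^2\ge2^{bs}p_{k_1}^2\ge2^{bu/6}p_{k_1}^2.$$
Consequently, on all of $[0,1]$,
$$F\ge\Omega^{2b}p_{k_1}^2,\qquad \prod_{j=0}^m|P_{s_j}|\le\Omega^{-1}. \tag{18}$$

Now let step $k$ correspond to $\tau_j$. Raising a step from below one to one can only reduce the modulus of its factor on $[0,1]$. Hence each of $|p_k|$ and $|p_{k+1}|$ is bounded by $|p_{k_1}||Q_{j+1}|^{b-i}|Q_j|^i$ for some $0\le i\le b$.

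By Lemma 6, this bound is at most $\Omega^b|p_{k_1}|$. If $1/\alpha_k<\lambda\le1$, then $\lambda>\tau_j$, and it is at most $(3/4)^b\Omega^b|p_{k_1}|$. Together with (13) and (18), this gives (11).

Finally, $|p_T|\le\big(|Q_2|\prod_j|P_{s_j}|\big)^b$. The expression in parentheses is at most $1-\lambda/\tau_2$ for $\lambda\le\tau_2$. For $\lambda\ge\tau_2$ it is at most $\frac34$, by Lemma 6 and (18). This proves (17). □

### 3.3 The optimal rate

Each combination $F$ above refers only to iterates of the current cycle. The periodic repetition of $\mathcal C$ is therefore admissible on $\mathcal Q(0,1)$.

**Theorem 2** *Suppose that $N\ge0$, $0<\eta\le1$ and $\kappa\ge2$. Then*
$$\Lambda(\kappa,N,\eta)\asymp\min\Big\{\frac1{\sqrt\kappa},\ \frac{\nu\log\nu}\kappa\Big\}. \tag{19}$$
*The lower bound is attained by repeating a cycle of length $T\le CB\sqrt\kappa$ whose steps are at least one and satisfy (11), and for which*
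$$\varepsilon_T\le\exp\big(-cT\min\{\kappa^{-1/2},S/\kappa\}\big). \tag{20}$$
*Furthermore, some periodic schedule admissible on $\mathcal Q(0,1)$ has mean step at least $cS$.*

*Proof* The upper bound in (19) is Corollary 1. For the lower bound, consider the powers of two $q\ge2^{21}$ satisfying
$$2bq\le N,\qquad q\log q\le\sqrt\kappa. \tag{21}$$
If there is none, then $\min\{S,\sqrt\kappa\}\le C$. In that case the cycle consisting of the single step $1$ has $\varepsilon_1\le e^{-2/\kappa}$ and satisfies (20).

Otherwise take the largest such $q$ and the corresponding cycle $\mathcal C$. Since $b\le6B$, maximality gives $q\log q\ge c\min\{S,\sqrt\kappa\}$. By (14), (16), (17) and (21), we have $T\le CB\sqrt\kappa$ and
$$-\log\varepsilon_T\ge c\,b\,\frac{(q\log q)^2}\kappa\ge c\,T\,\frac{q\log q}\kappa.$$
This proves (20). Admissibility implies $|p_k|\le1$ on $[0,1]$ throughout a cycle, so $\varepsilon_K\le\varepsilon_T^{\lfloor K/T\rfloor}$. The lower bound in (19) follows.

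For the last assertion, drop the second condition in (21). The mean step of $\mathcal C$ is at least $b/(\tau_2T)\ge cq\log q\ge cS$. If no $q$ qualifies, then $S\le C$ and the constant step $1$ suffices. □

**Corollary 2** *Fix a sufficiently small $c_0>0$. For large $\kappa$, the least memory $N$ with $\Lambda(\kappa,N,\eta)\ge c_0\kappa^{-1/2}$ has order*
$$\log(e/\eta)\,\frac{\sqrt\kappa}{\log\kappa}.$$
*If the weight is tied to the memory by $\eta=1/(N+1)$, the least memory has order $\sqrt\kappa$. The implied constants depend only on $c_0$.*

*Proof* By (19), the threshold occurs when $\nu\log\nu$ has order $\sqrt\kappa$, that is, when $\nu$ has order $\sqrt\kappa/\log\kappa$. For $\eta=1/(N+1)$ we have $B=1+\log(N+1)\asymp\log\nu$, so that $S\asymp N+1$. □

### 3.4 Implementation with general objective functions

We next determine how much the weight weakens the safeguard. The following lemma holds for arbitrary descent directions. Its first estimate uses an induction of a kind familiar from delayed iterations, see [6].

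**Lemma 8** *Suppose that (2)–(3) hold for $k<K$, and put $a_k=-\delta\alpha_kg_k^Td_k\ge0$. Then*
$$\min_{k<K}a_k\le(1+\eta N)\frac{f_0-f_K}K. \tag{22}$$
*If $\eta<1$, then also*
$$\sum_{k<K}a_k\le(1-\eta)^{-N}(f_0-f_K). \tag{23}$$

*Proof* Let $h=\min_{k<K}a_k/(1+\eta N)$. If $f_i\le f_0-ih$ for all $i\le k$, then
$$f_{k+1}\le\eta\big(f_0-(k-N)h\big)+(1-\eta)(f_0-kh)-(1+\eta N)h=f_0-(k+1)h.$$
Induction gives (22).

For (23), consider a Markov chain that starts at $K$ and stops at $0$. From $k+1$ it moves to $l(k)$ with probability $\eta$ and to $k$ with probability $1-\eta$. Let $\pi_j$ be the probability that it visits $j$. Taking expectations in (2) along the chain gives
$$f_K\le f_0-\sum_{k<K}\pi_{k+1}a_k.$$
No move is longer than $N+1$, so for $1\le j\le K$ the chain enters $\{j,\dots,j+N\}$. From its first entry it reaches $j$ by unit moves with probability at least $(1-\eta)^N$. Thus $\pi_j\ge(1-\eta)^N$. □

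For $\eta=1/(N+1)$, the factors in (22) and (23) are less than $2$ and $e$, respectively, for every $N$.

The factor in (22) cannot be improved. To see this, let $h_k=\delta$ for $k<N$ and $h_k=\delta/(1+\eta N)$ for $k\ge N$. Put $f(0)=0$, and define $f$ on $[0,K]$ by
$$f(k+t)=f(k)-t+(1-h_k)(10t^3-15t^4+6t^5),\qquad 0\le t\le1.$$
This function is twice continuously differentiable, with $|f''|\le6$. Unit gradient steps from $x_0=0$ give $x_k=k$ and satisfy (2)–(3) with $a_k=\delta$. On the other hand, $(f_0-f_K)/K\to\delta/(1+\eta N)$ as $K\to\infty$.

We now use the cycles as trial steps, under the following assumptions.

**(H1)** The function $f$ is twice continuously differentiable and bounded below by $f_{\rm low}$.

**(H2)** The gradient of $f$ is Lipschitz continuous on $\mathbf R^n$ with a known constant $L$.

> **Algorithm 1: Nonmonotone line search with cyclic trial steps**
>
> **Input:** $x_0$, $L$, $\kappa\ge2$, $N\ge0$, $0<\eta\le1$, $0<\delta<\frac12$, $0<\rho<1$, and the cycle $(\sigma_0,\dots,\sigma_{T-1})$ of Theorem 2.
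>
> **Begin**
> $\quad k\leftarrow0$; $i\leftarrow0$;
> $\quad$**While** $g_k\ne0$
> $\qquad$Compute $R_k$ by (3); $\alpha\leftarrow\sigma_i/L$; $i\leftarrow(i+1)\bmod T$;
> $\qquad$**While** $f(x_k-\alpha g_k)>R_k-\delta\alpha\|g_k\|^2$
> $\qquad\quad\alpha\leftarrow\rho\alpha$; $i\leftarrow0$;
> $\qquad$**End While**
> $\qquad\alpha_k\leftarrow\alpha$; $x_{k+1}\leftarrow x_k-\alpha_kg_k$; $k\leftarrow k+1$;
> $\quad$**End While**
> **End**

A rejected trial step thus restarts the cycle.

**Theorem 3** *Suppose that (H1) and (H2) hold and that Algorithm 1 generates an infinite sequence $\{x_k\}$. Then, for all $K\ge1$,*
$$\min_{k<K}\|g_k\|^2\le(1+\eta N)\,\frac{L(f_0-f_{\rm low})}{\delta\rho K}. \tag{24}$$
*Suppose in addition that $x_k$ converges to a stationary point $x_*$ with $\nabla^2f(x_*)\succeq(L/\kappa)I$. Then only finitely many trial steps are rejected, and*
$$\limsup_{k\to\infty}\big(f_k-f(x_*)\big)^{1/k}\le\exp\big(-c\min\{\kappa^{-1/2},S/\kappa\}\big). \tag{25}$$
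*In particular, for $N=\lceil\sqrt\kappa\,\rceil$ and $\eta=1/(N+1)$, the factor $1+\eta N$ is less than $2$ and the right side of (25) is at most $\exp(-c/\sqrt\kappa)$.*

*Proof* Scale $L=1$. Since $R_k\ge f_k$ and $\delta<\frac12$, every $\alpha\le1$ passes the test. All $\sigma_i$ are at least one, so $\alpha_k\ge\rho$. Now (22) gives (24).

For the local assertion, fix a position $i$ in the cycle. Whenever the algorithm tries this position, its preceding $i$ steps were $\sigma_0,\dots,\sigma_{i-1}$. Let $k_0$ be the earliest iterate with positive weight in the combination $F$ for this position. We use (12) with the polynomials restarted at $k_0$, which amounts to cancelling the common factor $p_{k_0}^2$. After this cancellation $F$ is positive.

Replace the term $\alpha_k\lambda p_k^2$ in (12) by $2\delta\alpha_k\lambda p_k^2$. The resulting inequality is strict on $[1/\kappa,1]$. Where $p_k\ne0$, this follows from $2\delta<1$. Where $p_k=0$, the left side vanishes and $F>0$.

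Put $v=x_{k_0}-x_*$, and consider the quadratic Taylor model of $f$ at $x_*$, started at $x_{k_0}$. By (5) and compactness, it satisfies
$$f_{k+1}+\delta\alpha_k\|g_k\|^2\le\eta\sum_jw_jf_{k-j}+(1-\eta)f_k-\epsilon_i\|v\|^2,$$
where $\epsilon_i>0$ does not depend on $v$.

At most $T$ steps of fixed lengths separate $x_{k_0}$ from the trial point. The true iterates and the trial point therefore differ from those of the model by $o(\|v\|)$. The terms of the last inequality then differ by $o(\|v\|^2)$. Since $v\to0$ and there are finitely many positions, all trial steps are accepted for large $k$.

The same comparison, over a complete cycle starting at $k$, gives
$$f_{k+T}-f(x_*)\le(\varepsilon_T+o(1))\big(f_k-f(x_*)\big).$$
Within a cycle the error is bounded by a constant multiple of its initial value. Hence (20) implies (25). The last assertion follows from $S\asymp N+1$. □

Rejections cannot be avoided on general convex functions. Suppose that a schedule is accepted on every convex function with $1$-Lipschitz gradient. As in [12], we test step $k$ on a function of Huber type:
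$$f(x)=-x+\tfrac12\Big(x-\sum_{i<k}\alpha_i\Big)_+^2,\qquad x_0=0.$$
The rule gives $\frac12\alpha_k^2-\alpha_k\le\eta N\max_{i<k}\alpha_i$, where an empty maximum is zero. By induction, $\alpha_k\le2(1+\eta N)$ for all $k$. For $\eta=1/(N+1)$, the long steps of Algorithm 1 are therefore rejected on some convex functions, although they are all accepted in the local regime of Theorem 3.

## 4 Concluding remarks

The weight in the rule of [3] has two effects of very different sizes. It weakens the worst-case descent estimate by the factor $1+\eta N$. On convex quadratics it admits prescribed gradient steps of mean length $\Theta(\nu\log\nu/L)$, where $\nu=2+N/\log(e/\eta)$. A weight of order $1/N$ thus removes the dependence of the descent estimate on the memory and gives up only a factor $\log N$ of the acceleration admitted by the max rule. This offers some support for the small weights used near a solution in [3], and it suggests choosing the weight in relation to the memory.

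The results have clear limits. The constants are not optimized, and our construction gains the factor $\log\nu$ only for very large $\nu$. For moderate memory, the plain cycle described after Lemma 5 is the relevant one. The upper bounds concern prescribed steplengths and do not restrict adaptive choices such as those of Barzilai and Borwein. They also rely on the finite window, so they do not apply to the averaged rule of [14]. Finding the sharp constants in (19), and the corresponding rate for the averaged rule, is left for future work.
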